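# Bootstrap Model Averaging over Resample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resample size $m$ is the main tuning parameter of bootstrap methods for choosing or combining models. We show that optimal averaging weights can be obtained by varying it. Each of several sizes votes for the nested candidate whose bootstrap fit has the smallest loss on the original data, and the votes serve as weights. If $F$ is the distribution of $m/n$ among the votes, the worst-case asymptotic ratio of the resulting loss to the lowest loss over the whole weight simplex is exactly $1+\sup_t\{F(t)-t\}^2/\{t(1-t)\}$. Sizes spread evenly over $(0,n)$ therefore give asymptotically optimal model averaging, with no penalty, variance estimate or optimization over weights. The result covers heteroskedastic least squares, generalized linear models and quantile regression. It allows $n^{1-\delta}$ regressors, and the oracle risk need only exceed a power of $\log n$. We also find the best design with $J$ sizes. Its worst-case ratio is $\sec^2\{\pi/(2J+2)\}$, and for $J=1$ it is $m=n/2$.

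## 1. Introduction

Model averaging (MA) replaces the choice of one candidate model by a weighted combination of candidates. Its usual frequentist benchmark is asymptotic optimality: the loss of the estimator, divided by the lowest loss available from any weight vector, should tend to one. Hansen (2007) proved this for Mallows model averaging (MMA) on a grid of weights. Wan et al. (2010) allowed continuous weights, and Hansen and Racine (2012) used the jackknife to handle heteroskedasticity. Zhang et al. (2016) and Ando and Li (2017) considered generalized linear models, and Lu and Su (2015) considered quantile regression.

Results for the whole simplex have usually required the oracle risk $\xi_n$ to be so large that approximation bias dominates, or have left the irreducible error in the loss. For nested models, however, averaging gains over selection when squared bias and variance are comparable (Peng and Yang, 2022; Xu and Zhang, 2022). This regime has been treated for homoskedastic least squares by Beran and Dümbgen (1998), Peng et al. (2025) and Peng (2025). We know of no corresponding result for generalized linear models or quantile regression.

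The bootstrap is attractive in these problems because it only requires refitting. Buckland et al. (1997) and Efron (2014) averaged a selection rule over resamples of size $n$. Shao (1996) selected a model by fitting on $m$ resampled observations and evaluating on the original sample. Song et al. (2024) minimized Shao's criterion over the weight simplex and proved asymptotic optimality for homoskedastic least squares. When $m\le n$, their conditions make the largest model dimension negligible relative to $\xi_n$, so the largest of a set of nested candidates is already optimal. They recommended $m=n/2$ as a simple default. They also asked for a theory of the resample size, and for extensions to heteroskedastic errors, generalized linear models and nonparametric regression.

In this paper, we answer these questions for a different use of the same criterion. We minimize it over single models, repeat this at several resample sizes, and weight each model by the votes it receives. There are three main findings.

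1. The worst-case efficiency of any set of sizes is an explicit function of its distance from the uniform distribution on $(0,n)$.
2. Evenly spread sizes are asymptotically optimal over the whole simplex. This holds for smooth and nonsmooth convex losses, with $n^{1-\delta}$ regressors, whenever $\xi_n$ exceeds a power of $\log n$.
3. The best single size is $n/2$, which can lose a factor of two. The best two sizes are $n/4$ and $3n/4$, which lose at most $4/3$. The best $J$ sizes are Chebyshev nodes.

Several ingredients have precedents. Choosing among bootstrap fits by their loss on the original data is the idea behind the bumping method of Tibshirani and Knight (1999). Arlot (2009) studied how the resampling scheme calibrates a selection penalty. Beran and Dümbgen (1998) and Chen et al. (2023) represented nested least squares averaging as an isotonic regression, and the latter related it to penalized selection. Our Theorem 1 restates that structure in terms of the resample size and serves only as motivation.

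The main technical step is an expansion of the sample and bootstrap fits under a leverage condition. General expansions for nonsmooth losses, such as those of He and Shao (2000) and Belloni et al. (2019), aim at pointwise inference and require smaller powers of $n$. We reach $n^{1-\delta}$ with a covering argument from Banach space theory (Pajor and Tomczak-Jaegermann, 1986; Bourgain et al., 1989).

Section 2 describes the models, and Section 3 defines the weights. Section 4 gives the oracle inequality and shows that its constant is exact. Section 5 determines the best resample sizes, and Section 6 concludes. Proofs are in the Appendix.

## 2. Model Framework and Estimation

Let $y_1,\ldots,y_n$ be independent responses with nonrandom regressors $x_i=(x_{i1},x_{i2},\ldots)'$. The regressors and the distributions may depend on $n$. Let $\ell(z,y)$ be a loss that is convex in $z\in\mathbb R$, with subgradient $\psi(z,y)$. Write $r_i(z)=E\ell(z,y_i)$, and let $\mu_i$ minimize $r_i$. The excess loss of $f\in\mathbb R^n$ is
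$$
L(f)=\sum_{i=1}^n\{r_i(f_i)-r_i(\mu_i)\}.
$$
This is the squared error loss for $\ell(z,y)=(y-z)^2$, and the Kullback–Leibler loss for a correctly specified negative log-likelihood.

The $q$th candidate uses the first $k_q$ regressors, where $1\le k_1<\cdots<k_M$. Let $S_q\subset\mathbb R^n$ be their span. As is common in sieve estimation, we bound the fitted values by a constant $A$ and put $\mathcal F_q=S_q\cap[-A,A]^n$. The candidate estimators are
$$
\hat\mu_q\in\arg\min_{f\in\mathcal F_q}\sum_{i=1}^n\ell(f_i,y_i).
$$
Here and below, any measurable choice of minimizer is allowed. For $\omega$ in $\mathbf H_n=\{\omega\in[0,1]^M:\sum_q\omega_q=1\}$, define
$$
\hat\mu(\omega)=\sum_q\omega_q\hat\mu_q,\qquad L_n(\omega)=L(\hat\mu(\omega)).
$$

The following quantities are used only in the theory. Put
$$
w_i=\frac{r_i''(\mu_i)}2,\qquad e_i=-\frac{\psi(\mu_i,y_i)}{2w_i},\qquad \langle u,v\rangle=\sum_iw_iu_iv_i .
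$$
Let $\|\cdot\|$ be the associated norm and $H_{(k)}$ the associated orthogonal projection onto the first $k$ regressors. Write $H_q=H_{(k_q)}$ and
$$
b_q=H_q\mu-\mu,\qquad B_q=\|b_q\|^2,\qquad V_q=E\|H_qe\|^2 .
$$
The squared bias $B_q$ is nonincreasing in $q$, and the variance $V_q$ is nondecreasing. The risk of the linearized average is
$$
R_n(\omega)=E\Big\|\sum_q\omega_qH_q(\mu+e)-\mu\Big\|^2=\sum_{q,r}\omega_q\omega_r(B_{q\vee r}+V_{q\wedge r}),\tag{1}
$$
and $\xi_n=\inf_{\mathbf H_n}R_n(\omega)$. For squared loss, $w_i=1$, $e_i=y_i-\mu_i$, and (1) is the usual risk of least squares averaging.

## 3. Bootstrap Weighting

### 3.1. Weights from bootstrap votes

Draw $m$ pairs with replacement from the data, and let $\tilde\mu_q$ minimize their total loss over $\mathcal F_q$. With $N\ge1$ such resamples, define
$$
\Gamma_{n,m}(q)=\frac1N\sum_{l=1}^N\sum_{i=1}^n\ell\big(\tilde\mu^{(l)}_{q,i},y_i\big),\qquad \hat q(m)\in\arg\min_q\Gamma_{n,m}(q).
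$$
We allow $N=\infty$, which means the exact bootstrap expectation. Apart from normalization and the bound $A$, this is the criterion of Shao (1996). For squared loss it is also the criterion of Song et al. (2024) at a vertex of $\mathbf H_n$.

A *design* consists of sizes $m_1<\cdots<m_J<n$ and positive masses $p_1,\ldots,p_J$ summing to one. Our weights are
$$
\hat\omega_q=\sum_{j=1}^Jp_j\,1\{\hat q(m_j)=q\}.\tag{2}
$$
We describe a design by the fractions $t_j=m_j/n$ and the distribution function $F(t)=\sum_jp_j1\{t_j\le t\}$.

Two facts explain (2). Lemma 4 shows that, up to a term not depending on $q$, the criterion at $t=m/n$ is close to $B_q+(1/t-1)V_q$. The selected model therefore nearly minimizes
$$
K_q(t)=tB_q+(1-t)V_q .
$$
Lemma 1 shows that
$$
\xi_n=2\int_0^1K(t)\,dt,\qquad K(t)=\min_qK_q(t),\tag{3}
$$
and that an oracle weight vector is the distribution of the minimizing $q$ when $t$ is uniform on $(0,1)$.

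### 3.2. Implementation

**Algorithm 1. Averaging over resample sizes**

1. Choose $J$. Put $m_j=\lceil n(2j-1)/(2J)\rceil$ and $p_j=1/J$, or use the design of Theorem 4.
2. For each $j$, draw one bootstrap sample of size $m_j$ and fit every candidate to it.
3. Let $\hat q(m_j)$ be the candidate whose fit has the smallest loss on the original sample.
4. Return $\sum_jp_j\hat\mu_{\hat q(m_j)}$.

**Remark 1.** The theory holds for every $N$, so $J$ resamples in total suffice. The algorithm never estimates $w_i$ or the error variances. In quantile regression it thus avoids the conditional densities that a Mallows-type penalty would involve.

### 3.3. Relationship with MMA

Consider ordinary least squares and the residual bootstrap of Shao (1996). Model $q$ is refitted to $\hat\mu_q+t^{-1/2}e^*$, where $t=m/n$ and the entries of $e^*$ are drawn from a common set of centered residuals with variance $\hat\sigma^2$. With $Y=(y_1,\ldots,y_n)'$, the expected criterion is exactly
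$$
\|Y-\hat\mu_q\|^2+\hat\sigma^2k_q/t.\tag{4}
$$

**Theorem 1.** *Let $q(t)$ be the smallest minimizer of (4), and let $\omega_q$ be the length of $\{t\in(0,1):q(t)=q\}$. Then $\omega$ minimizes the Mallows criterion $\|Y-\hat\mu(\omega)\|^2+2\hat\sigma^2\sum_q\omega_qk_q$ over $\mathbf H_n$.*

*Proof.* See the Appendix.

The Mallows weight of a model is therefore the fraction of resample sizes at which the residual bootstrap selects it. Resampling pairs replaces $\hat\sigma^2k_q$ by an estimate of $V_q$. This is why (2) continues to work under heteroskedasticity and for other losses.

## 4. Theoretical Properties

This section bounds the loss of (2) and shows that the bound cannot be improved. The constants $A$, $C_0\ge1$ and $\delta\in(0,1/2]$ below do not depend on $n$.

**Condition (C.1).** For every $y$, $\psi(A,y)-\psi(-A,y)\le C_0$. On $[-A,A]$, each $r_i$ is twice differentiable, $C_0^{-1}\le r_i''\le C_0$, and $r_i''$ is $C_0$-Lipschitz. Also $|\mu_i|\le A-C_0^{-1}$.

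**Condition (C.2).** $Ee_i^2\ge C_0^{-1}$ and $E\exp(|e_i|/C_0)\le2$ for all $i$.

**Condition (C.3).** $n^\delta\le k_M\le n^{1-\delta}$. For each $k\le k_M$, the first $k$ regressors are linearly independent and their ordinary leverages are at most $C_0k/n$.

**Condition (C.4).** $\|\mu-H_{(k)}\mu\|_\infty\le C_0k^{-\delta}$ for all $k\le k_M$.

**Condition (C.5).** With $t_0=0$ and $t_{J+1}=1$, we have $t_{j+1}-t_j\ge1/\log n$ for $0\le j\le J$.

Conditions (C.1) and (C.2) cover least squares with heteroskedastic subexponential errors, as well as logistic and Poisson regression. They also cover quantile regression when the response densities are Lipschitz and bounded away from zero and infinity on $[-A,A]$. In that case no moment of $y_i$ is needed, since $\ell(0,y)$ can be subtracted from the loss.

Conditions (C.3) and (C.4) are of the kind used in series estimation. Under (C.3), Condition (C.4) holds for some $\delta$ whenever $\mu$ can be uniformly approximated at rate $k^{-s}$ with $s>1/2$. Any $s>0$ suffices if the projections are uniformly bounded in the supremum norm. Condition (C.5) concerns only the user's design.

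Define
$$
\rho(F)=\sup_{0<t<1}\left[\frac{F(t)^2}{t}+\frac{\{1-F(t)\}^2}{1-t}\right]=1+\sup_{0<t<1}\frac{\{F(t)-t\}^2}{t(1-t)} .\tag{5}
$$

**Theorem 2.** *Suppose that Conditions (C.1)–(C.5) hold, and let $1\le N\le\infty$. There are constants $C$ and $\kappa$, depending only on $A$, $C_0$ and $\delta$, such that for all large $n$, with probability at least $1-1/n$,*
$$
L_n(\hat\omega)\le\Big(1+\frac C{\log n}\Big)\rho(F)\inf_{\omega\in\mathbf H_n}L_n(\omega)+\log^\kappa n .
$$
*If in addition $\rho(F)\to1$ and $\xi_n/\log^\kappa n\to\infty$, then*
$$
\frac{L_n(\hat\omega)}{\inf_{\omega\in\mathbf H_n}L_n(\omega)}\stackrel p\longrightarrow1 .
$$

*Proof.* See the Appendix.

For $J\le(\log n)/3$, the equally weighted design in Algorithm 1 satisfies (C.5) and has $\rho(F)=2J/(2J-1)+o(1)$. It is therefore asymptotically optimal when $J\to\infty$, however slowly.

The condition on $\xi_n$ involves neither $M$ nor $k_M$. For example, suppose that all nested models up to $k_M\ge n^{1/(2s+1)}$ are used and that $B_q\asymp nk_q^{-2s}$. Then $\xi_n\asymp n^{1/(2s+1)}$, which satisfies the condition even when it is far below $k_M$.

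**Remark 2.** For squared loss with bounded $\mu_i$ and $N\le n$, Theorem 2 also holds for ordinary least squares, that is, with $A=\infty$. Condition (C.4) and the lower bound on $k_M$ can then be dropped. This is verified after the proof of Theorem 2.

**Theorem 3.** *For every sequence of designs satisfying (C.5), there is a Gaussian least squares problem with two candidates that satisfies (C.1)–(C.4), has $\xi_n\ge n^{1/3}$ for large $n$, and gives*
$$
\frac{L_n(\hat\omega)}{\rho(F)\inf_{\omega\in\mathbf H_n}L_n(\omega)}\stackrel p\longrightarrow1 .
$$

*Proof.* See the Appendix.

Theorems 2 and 3 identify $\rho(F)$ as the exact worst-case loss ratio. A sequence of designs is asymptotically optimal for all these problems if and only if $\rho(F)\to1$. In particular, the distribution of $m/n$ must converge to the uniform distribution.

## 5. Optimal Resample Sizes

We now minimize $\rho(F)$ when only $J$ sizes are allowed. Under (C.5), rounding $nt_j$ to integers changes $\rho(F)$ by a factor tending to one, so we let the $t_j$ be real.

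**Theorem 4.** *Let $\alpha=\pi/(2J+2)$. Every distribution $F$ on $(0,1)$ with $J$ atoms satisfies $\rho(F)\ge\sec^2\alpha$. Equality holds if and only if*
$$
t_j=\sin^2(j\alpha),\qquad p_j=\tan\alpha\,\sin(2j\alpha),\qquad j=1,\ldots,J .
$$

*Proof.* See the Appendix.

| $J$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Smallest worst-case ratio | 2 | 1.333 | 1.172 | 1.072 | 1.021 |

A single fraction $t$ has $\rho=1/\min(t,1-t)$, so $m=n/2$ is the unique minimax single size. The factor two is the gap between selection and averaging familiar from Peng and Yang (2022). No data-driven choice of one size can remove it: in the example used for Theorem 3, taking $\tau=1/2$ makes both candidates twice as bad as the oracle average. Additional sizes reduce the excess at rate $J^{-2}$.

## 6. Conclusion

For nested models, bootstrap selection becomes optimal averaging once the resample size is spread uniformly over $(0,n)$. The same algorithm works for mean regression, generalized linear models and quantile regression. Formula (5) gives the exact cost of using other sizes, and Theorem 4 gives the best finite design.

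These results concern the vote weights (2), rather than the minimizer of the bootstrap criterion over the simplex. They use in-sample loss and a fixed ordering of the regressors. We have not optimized the exponent $\kappa$ or studied finite-sample performance. Data-dependent orderings and dimensions proportional to $n$ remain open.

## Appendix. Proofs of Lemmas and Theorems

Write $\lambda=\log n$ and take $n$ large. Constants $C$ depend only on $A$, $C_0$ and $\delta$. An event holds *with high probability* if its complement has probability $O(n^{-D})$ for every fixed $D$. We write $X\lesssim Y$ if $|X|\le\lambda^cY$ with high probability for an absolute constant $c$. All bounds are uniform in $q$ and $m$, so polynomially many of them hold simultaneously. Products of vectors are coordinatewise, and $|\cdot|$ is the Euclidean norm.

We use three published inequalities.

**(I1) Bernstein's inequality.** Let $\zeta_i$ be independent and centered, with $|\zeta_i|\le U$ and $\sum E\zeta_i^2\le\sigma^2$. Then $|\sum\zeta_i|\le C(\sigma\sqrt x+Ux)$ outside an event of probability $2e^{-x}$. For matrices with at most $n$ rows and columns, the same bound holds in operator norm with exceptional probability $2ne^{-x}$, where $\sigma^2$ bounds the norms of $\sum E\zeta_i\zeta_i'$ and $\sum E\zeta_i'\zeta_i$ (Tropp, 2012).

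**(I2) Talagrand's inequality** (Klein and Rio, 2005). Let $S$ be a sum of independent centered vectors of length at most $U$, and let $\sigma^2=\sup_{|v|=1}E(v'S)^2$. Outside an event of probability $2e^{-x}$,
$$
\big||S|-E|S|\big|\le C\{(\sigma^2+UE|S|)x\}^{1/2}+CUx .
$$
Integrating this tail also bounds the variance of $|S|$. Hence, if $U$ and $\sigma$ are at most powers of $\lambda$, then $|S|^2-E|S|^2\lesssim1+(E|S|^2)^{3/4}$.

**(I3) The dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). Let $\|\cdot\|_X$ be a norm on $\mathbb R^k$ and $G$ a standard Gaussian vector. The Euclidean unit ball can be covered by $\exp\{C(E\|G\|_X)^2/\varepsilon^2\}$ balls of $X$-radius $\varepsilon$.

**Lemma 1.** *Let $B_q\ge0$ be nonincreasing and $V_q\ge0$ nondecreasing, and define $R_n$ by the last expression in (1). Let $q(s)$ have distribution $\omega$ when $s$ is uniform on $(0,1)$. Then*
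$$
R_n(\omega)\le2\int_0^1K_{q(s)}(s)\,ds,
$$
*with equality if $q(\cdot)$ is nondecreasing. Consequently (3) holds, and $K(t)\le\xi_n$ for all $t$.*

*Proof.* Monotonicity gives $B_{q(s)\vee q(s')}\le B_{q(s\vee s')}$ and $V_{q(s)\wedge q(s')}\le V_{q(s\wedge s')}$. Both are equalities when $q(\cdot)$ is nondecreasing. Now integrate, noting that $s\vee s'$ and $s\wedge s'$ have densities $2s$ and $2(1-s)$.

Taking the quantile function of an arbitrary $\omega$ gives $R_n(\omega)\ge2\int K$. Taking a pointwise minimizer of $K_q(s)$ attains this bound. Finally, $K$ is nonnegative and concave, so $\int K\ge K(t)/2$. ∎

**Proof of Theorem 1.** Put $\mathrm{RSS}_q=\|Y-\hat\mu_q\|^2$. Nestedness gives $\|Y-\hat\mu(\omega)\|^2=\sum_{q,r}\omega_q\omega_r\mathrm{RSS}_{q\vee r}$. Apply Lemma 1 with $B_q=\mathrm{RSS}_q$ and $V_q=0$. The Mallows criterion of the distribution of any $q(\cdot)$ is then at most
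$$
2\int_0^1\{t\,\mathrm{RSS}_{q(t)}+\hat\sigma^2k_{q(t)}\}\,dt,
$$
with equality for quantile functions. The minimizer of (4) minimizes the integrand at every $t$. ∎

For the next three lemmas, fix $q$ and one resample with $1/\lambda\le t=m/n\le1$. Let $\pi_i$ be $1/t$ times the number of draws of observation $i$. The vector $\pi$ is independent of the responses. Put
$$
Z_q=H_qe,\qquad Z_q^*=H_q(\pi e),\qquad T_q=B_q+k_q .
$$

**Lemma 2.** *We have $k_q/C\le V_q\le Ck_q$, and:*

*(a) $\max_i\pi_i\lesssim1$, and $\langle e,v\rangle\lesssim\|v\|$ for each fixed $v$;*

*(b) $\|Z_q\|_\infty+\|Z_q^*\|_\infty\lesssim n^{-\delta/2}$;*

*(c) $\langle(\pi-1)u,v\rangle\lesssim n^{-\delta/2}\|u\|\|v\|$ simultaneously for all $u,v\in S_q$;*

*(d) $\|H_q(\pi b_q)\|\lesssim n^{-\delta/2}B_q^{1/2}$;*

*(e) $\|Z_q\|^2-V_q\lesssim k_q^{3/4}$ and $\|Z_q^*-Z_q\|^2-V_q/t\lesssim k_q^{3/4}$.*

*Proof.* Choose an orthonormal basis of $S_q$, and let $\phi_i\in\mathbb R^{k_q}$ be $w_i^{1/2}$ times the $i$th row of the basis matrix. Then $H_qv$ has coordinate vector $\sum_iw_i^{1/2}v_i\phi_i$. By (C.1) and (C.3),
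$$
\sum_i\phi_i\phi_i'=I,\qquad|\phi_i|^2\le Ck_q/n\le Cn^{-\delta}.
$$
Since $E\psi(\mu_i,y_i)=r_i'(\mu_i)=0$, the $e_i$ are centered. Thus $V_q=\sum_iw_i|\phi_i|^2Ee_i^2$, which is of order $k_q$.

Truncate the $e_i$ at $\lambda^2$ and recenter them. By (C.2), this changes them by at most $n^{-10}$ with high probability, and changes their variances by at most $n^{-10}$. We may therefore suppose that $|e_i|\le2\lambda^2$.

Part (a) follows from (I1) with $x=\lambda^2$. For (b), write the $i$th coordinate of $Z_q^*$ as $\langle e,\pi v\rangle$, where $v\in S_q$ represents evaluation at $i$ and $\|v\|\le Cn^{-\delta/2}$. Then apply (a) conditionally on $\pi$. The same argument applies to $Z_q$.

For (c), $\sum_i(\pi_i-1)\phi_i\phi_i'$ is a sum of $m$ independent centered matrices with $U,\sigma^2\le C\lambda n^{-\delta}$. For (d), $H_qb_q=0$, so the coordinate vector of $H_q(\pi b_q)$ is a sum of $m$ independent centered vectors with $U,\sigma\le C\lambda n^{-\delta/2}B_q^{1/2}$. Both parts follow from (I1).

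For (e), put $\zeta_i=w_i^{1/2}e_i\phi_i$. The first bound is (I2) applied to $\sum_i\zeta_i$. Given the responses, the coordinate vector of $Z_q^*-Z_q$ is $t^{-1}$ times a centered sum of $m$ independent draws from $\{\zeta_i\}$. It has $U\le C\lambda^3$, $\sigma^2\le C\lambda^5$, and second moment
$$
t^{-1}\Big\{\sum_i|\zeta_i|^2-\|Z_q\|^2/n\Big\}.
$$
By (I1), $\sum_i|\zeta_i|^2-V_q\lesssim k_q^{1/2}$. Also $\|Z_q\|^2/n\lesssim1$. A conditional application of (I2) finishes the proof. ∎

Define the remainder $D_i$ by
$$
\ell(\mu_i+z,y_i)-\ell(\mu_i,y_i)=r_i(\mu_i+z)-r_i(\mu_i)-2w_ie_iz+D_i(z).\tag{A.1}
$$

**Lemma 3.** *Simultaneously for all $f\in\mathcal F_q$, with $T=\|f-\mu\|^2+k_q$,*
$$
\sum_i\pi_iD_i(f_i-\mu_i)\lesssim T^{1/2}+n^{-\delta/8}T .
$$
*The same holds with $\pi\equiv1$.*

*Proof.* The variable $\psi(\mu_i+z,y_i)-\psi(\mu_i,y_i)$ is bounded by $C_0$ and has the sign of $z$. Its second moment is therefore at most $C_0|r_i'(\mu_i+z)|\le C|z|$. The function $D_i$ is the integral from zero of its centered version. Hence $D_i$ is centered and $C$-Lipschitz, $D_i(0)=0$, and
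$$
E\{D_i(z)-D_i(z')\}^2\le C(|z|+|z'|)(z-z')^2 .\tag{A.2}
$$

Condition on a $\pi$ satisfying Lemma 2(a). Fix $T\ge k_q$, put $\eta=n^{-\delta/4}$, and let
$$
\mathcal U=\{f-\mu:f\in\mathcal F_q,\ \|f-\mu\|^2\le T\}.
$$
This set lies in a translate of the ball of radius $T^{1/2}$ in $S_q$. A standard Gaussian element $G$ of $S_q$ has coordinate variances at most $Cn^{-\delta}$, so $(E\|G\|_\infty)^2\le C\lambda\eta^4$. By (I3), $\mathcal U$ has an $\eta$-net in the supremum norm, contained in $\mathcal U$, with log-cardinality at most $C\lambda\eta^2T$.

At a net point $v$, the sum $\sum_i\pi_iD_i(v_i)$ has variance $\lesssim T$ and summands $\lesssim1$. By (I1) and a union bound, simultaneously over the net,
$$
\sum_i\pi_iD_i(v_i)\lesssim\{T(1+\eta^2T)\}^{1/2}+1+\eta^2T\lesssim T^{1/2}+\eta T .
$$

Next take a $1/n$-net of $\mathcal U$ in the supremum norm, also contained in $\mathcal U$. A volume bound gives log-cardinality at most $Ck_q\lambda\le CT\lambda$. Pair each point $u$ of this net with a point $v$ of the first net such that $\|u-v\|_\infty\le\eta$. The sum $\sum_i\pi_i\{D_i(u_i)-D_i(v_i)\}$ has summands $\lesssim\eta$. By (A.2), its variance is
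$$
\lesssim\eta\sum_i(|u_i|+|v_i|)^2\lesssim\eta T .
$$
By (I1), all these sums are $\lesssim\eta^{1/2}T$. Passing from the fine net to $\mathcal U$ costs $\lesssim1$. Apply the resulting bound at the $O(\lambda)$ values $T=2^lk_q\le Cn$ to obtain the lemma. ∎

We next separate the models whose bias is uniformly small. Let
$$
k_*=\lceil\lambda^{\kappa_0}\rceil,\qquad\beta=k_*^{-\delta},
$$
where the constant $\kappa_0$ is chosen below. The exponents hidden in $\lesssim$ do not depend on $\kappa_0$. Call $q$ *regular* if $k_q\ge k_*$ or $B_q\le n^{1-\delta^2}$. The irregular models form an initial segment $\{1,\ldots,q_0\}$, possibly empty.

If $q$ is regular and $k_q<k_*$, then (C.3) and (C.4) give
$$
\|b_q\|_\infty\le C_0\beta+\|(H_{(k_*)}-H_q)\mu\|_\infty\le C_0\beta+C(k_*B_q/n)^{1/2}\le C\beta .
$$
For $k_q\ge k_*$, this bound is immediate from (C.4). The largest model is regular, and (C.3) and (C.4) also bound its risk. In summary,
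$$
\|b_q\|_\infty\le C\beta\quad\text{for regular }q,\qquad T_M\le Cn^{1-2\delta^2}.\tag{A.3}
$$

Whenever $f$, $\mu+a$ and $\mu+a+u$ lie in $[-A,A]^n$, Taylor's formula and (C.1) give $L(f)\ge\|f-\mu\|^2/C$ and
$$
\big|L(\mu+a+u)-\|a\|^2\big|\le C\big(\|a\|_\infty\|a\|^2+\|a\|\|u\|+\|u\|^2\big).\tag{A.4}
$$

**Lemma 4.** *Put $\Gamma^0(q)=\Gamma_{n,m}(q)-\sum_i\ell(\mu_i,y_i)$. For regular $q$,*
$$
\|\hat\mu_q-\mu-b_q-Z_q\|\lesssim\beta T_q^{1/2}+T_q^{1/4},\tag{A.5}
$$
$$
\Gamma^0(q)-\{B_q+(1/t-1)V_q\}\lesssim\beta T_q+T_q^{3/4}.\tag{A.6}
$$
*For irregular $q$, $\Gamma^0(q)\ge n^{1-\delta^2}/C$ with high probability.*

*Proof.* Let $q$ be regular. Put $a=b_q+Z_q^*$ and $u=\tilde\mu_q-\mu-a\in S_q$. By Lemma 2 and (A.3), $\|a\|\lesssim T_q^{1/2}$, and $\|a\|_\infty\le C\beta$ with high probability. Thus $\mu+a\in\mathcal F_q$.

The resample loss of $\tilde\mu_q$ is at most that of $\mu+a$. Expand this inequality using (A.1), the lower bound on $r_i''$, and $r_i'(\mu_i+a_i)=2w_ia_i+O(a_i^2)$. We obtain
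$$
\frac{\langle\pi u,u\rangle}C\le2|\langle\pi(a-e),u\rangle|+C\sum_i\pi_ia_i^2|u_i|+\Big|\sum_i\pi_i\{D_i(a_i+u_i)-D_i(a_i)\}\Big| .
$$
By Lemma 2(c), $\langle\pi u,u\rangle\ge\|u\|^2/2$. Since $\langle\pi e,u\rangle=\langle Z_q^*,u\rangle$, parts (c) and (d) give
$$
\langle\pi(a-e),u\rangle=\langle H_q(\pi b_q),u\rangle+\langle(\pi-1)Z_q^*,u\rangle\lesssim n^{-\delta/2}T_q^{1/2}\|u\| .
$$
The second term on the right is $\lesssim\beta T_q^{1/2}\|u\|$, and Lemma 3 bounds the third. Hence
$$
\|u\|^2\lesssim\beta T_q^{1/2}\|u\|+T_q^{1/2}+\|u\|+n^{-\delta/8}(T_q+\|u\|^2).
$$
Since $n^{-\delta/8}$ is smaller than every negative power of $\lambda$, it follows that $\|u\|\lesssim\beta T_q^{1/2}+T_q^{1/4}$. The same argument with $\pi\equiv1$ proves (A.5).

For a single resample, (A.1) gives
$$
\Gamma^0(q)=L(\mu+a+u)-2\langle e,a\rangle-2\langle Z_q,u\rangle+\sum_iD_i(a_i+u_i).
$$
By (A.4), the bound on $u$ and Lemma 3, this differs by $\lesssim\beta T_q+T_q^{3/4}$ from
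$$
\|a\|^2-2\langle e,a\rangle=B_q+\|Z_q^*-Z_q\|^2-\|Z_q\|^2-2\langle e,b_q\rangle .
$$
Lemma 2(a) and (e) now prove (A.6) for $N=1$.

For general $N$, consider the fraction of resamples on which this bound fails. When $N=\infty$, use the bootstrap probability of failure. Its expectation is $O(n^{-D})$ for every $D$, so by Markov's inequality it is at most $n^{-3}$ with high probability. Every resample has a score bounded in absolute value by $Cn(1+\max_i|e_i|)$, which is at most $n^2$ with high probability. The failures thus contribute $O(1/n)$, and (A.6) follows.

Finally, let $q$ be irregular. Every $f\in\mathcal F_q$ has $\|f-\mu\|^2\ge B_q>n^{1-\delta^2}$, and
$$
|\langle e,f-\mu\rangle|\le|\langle e,b_q\rangle|+\|Z_q\|\|f-\mu\|\lesssim k_*^{1/2}\|f-\mu\| .
$$
By (A.1) and Lemma 3, with high probability,
$$
\sum_i\{\ell(f_i,y_i)-\ell(\mu_i,y_i)\}\ge\|f-\mu\|^2/C\qquad\text{for all }f\in\mathcal F_q .
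$$
This applies to every resample fit. ∎

Fix $\kappa_0$ so that $\lambda^c\beta\le\lambda^{-7}$ for each of the finitely many exponents $c$ occurring in this Appendix. By Young's inequality, there is then a constant $\kappa_1$ such that
$$
X\lesssim\beta T+T^{3/4}\quad\Longrightarrow\quad|X|\le2\lambda^{-7}T+\lambda^{\kappa_1}\ \text{ with high probability}.\tag{A.7}
$$
Enlarge $\kappa_1$ so that, with high probability, $\|Z_q\|^2\le\lambda^{\kappa_1}$ whenever $k_q<k_*$.

**Lemma 5.** *With high probability, every $\omega$ supported on regular models satisfies*
$$
|L_n(\omega)-R_n(\omega)|\le2\lambda^{-7}R_n(\omega)+\lambda^{\kappa_1},\tag{A.8}
$$
*and*
$$
\inf_{\omega\in\mathbf H_n}L_n(\omega)\ge(1-C/\lambda)\xi_n-C\lambda^{\kappa_1+1}.\tag{A.9}
$$

*Proof.* Let $\omega$ be any weight vector, with quantile function $q(s)$. We have $T_q\le Cn$ and $R_n(\omega)\ge V_1\ge1/C$. Apply the Cauchy–Schwarz inequality on $[1/n,1-1/n]$ and then Lemma 1:
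$$
\begin{aligned}
\sum_q\omega_qT_q^{1/2}&\le C+C\Big(\lambda\int_0^1sB_{q(s)}\,ds\Big)^{1/2}+C\Big(\lambda\int_0^1(1-s)V_{q(s)}\,ds\Big)^{1/2}\\
&\le C\{\lambda R_n(\omega)\}^{1/2}.
\end{aligned}\tag{A.10}
$$

Put $a(\omega)=\sum_q\omega_q(b_q+Z_q)$. By nestedness,
$$
\|a(\omega)\|^2=\sum_{q,r}\omega_q\omega_r\big\{B_{q\vee r}+\|Z_{q\wedge r}\|^2+2\langle H_rb_q,e\rangle\big\}.
$$
Lemma 2(a) and (e), Jensen's inequality and (A.10) give, simultaneously for all $\omega$,
$$
\|a(\omega)\|^2-R_n(\omega)\lesssim R_n(\omega)^{3/4}.\tag{A.11}
$$
Put $u(\omega)=\sum_{q>q_0}\omega_q(\hat\mu_q-\mu-b_q-Z_q)$. By (A.5), (A.10) and Jensen's inequality,
$$
\|u(\omega)\|\lesssim\beta R_n(\omega)^{1/2}+R_n(\omega)^{1/4}.\tag{A.12}
$$
If $\omega$ is supported on regular models, then $\hat\mu(\omega)=\mu+a(\omega)+u(\omega)$ and $\|a(\omega)\|_\infty\le C\beta$. Thus (A.8) follows from (A.4), (A.7), (A.11) and (A.12). This also proves (A.9) when $q_0=0$.

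Suppose that $q_0\ge1$, and let $\omega$ minimize $L_n$. Let $\nu=\sum_{q\le q_0}\omega_q$. Obtain $\omega'$ by moving all this mass to $q_0$, and put $R'=R_n(\omega')$. We can write $\hat\mu(\omega)=\mu+a+u$, where
$$
u=u(\omega'),\qquad a=\sum_{q\le q_0}\omega_q(\hat\mu_q-\mu)+\sum_{q>q_0}\omega_q(b_q+Z_q).
$$
The vectors $a$ and $a(\omega')$ have the same projection onto $S_{q_0}^\perp$, and $H_{q_0}a(\omega')=Z_{q_0}$. Therefore (A.7), (A.11) and (A.12) give
$$
\|a\|^2\ge\|a(\omega')\|^2-\|Z_{q_0}\|^2\ge(1-2\lambda^{-7})R'-2\lambda^{\kappa_1},\qquad\|u\|^2\le2\lambda^{-7}R'+\lambda^{\kappa_1}.
$$

Since $\|a+u\|^2\le CL_n(\omega)\le CL(\hat\mu_M)$, these bounds, (A.3) and (A.8) imply $R'\le Cn^{1-2\delta^2}$. On the other hand, $R'\ge\nu^2B_{q_0}\ge\nu^2n^{1-\delta^2}$. Hence $\nu\le Cn^{-\delta^2/2}$ and
$$
\|a\|_\infty\le2A\nu+C\beta\le1/\lambda .
$$
We may now apply (A.4):
$$
L_n(\omega)\ge(1-C/\lambda)\|a\|^2-C\lambda\|u\|^2\ge(1-C/\lambda)R'-C\lambda^{\kappa_1+1}.
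$$
As $R'\ge\xi_n$, this proves (A.9). ∎

**Lemma 6.** *Suppose that (C.5) holds and that $K_{q_j}(t_j)\le K(t_j)+\Delta$ for $j=1,\ldots,J$. Let $\omega_q=\sum_jp_j1\{q_j=q\}$. Then*
$$
R_n(\omega)\le(1-1/\lambda)^{-1}\rho(F)\,\xi_n+2(1+\lambda^2)\Delta .
$$

*Proof.* Put $F_j=F(t_j)$ and $s_j=(F_{j-1}+F_j)/2$. Apply Lemma 1 with $q(s)=q_j$ on $(F_{j-1},F_j]$ to get
$$
R_n(\omega)\le2\sum_jp_jK_{q_j}(s_j).
$$

Let $h=\lambda^{-2}$. Put $t_j'=t_j-h$ if $s_j\ge t_j$, and $t_j'=t_j+h$ otherwise. With $c_j=|s_j-t_j|/h\le\lambda^2$, define
$$
\Lambda_j\varphi=(1+c_j)\varphi(t_j)-c_j\varphi(t_j').
$$
This is the value at $s_j$ of the line interpolating $\varphi$ at $t_j$ and $t_j'$. The function $K_{q_j}$ is affine and lies above $K$. Therefore
$$
K_{q_j}(s_j)=\Lambda_jK_{q_j}\le\Lambda_jK+(1+\lambda^2)\Delta .
$$
By (3), it remains to prove the following inequality for $\varphi=K$:
$$
2\sum_jp_j\Lambda_j\varphi\le(1-1/\lambda)^{-1}\rho(F)\cdot2\int_0^1\varphi .\tag{A.13}
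$$

The function $K$ is nonnegative, concave and piecewise linear. It is thus a nonnegative combination of $t$, $1-t$ and the functions
$$
\varphi_\tau(t)=\min\{t/\tau,\ (1-t)/(1-\tau)\},\qquad0<\tau<1 .
$$
Each of these has integral $1/2$, and (A.13) is linear in $\varphi$. For $t$ and $1-t$, its left side equals $1\le\rho(F)$.

Consider $\varphi_\tau$. We have $\Lambda_j\varphi_\tau=s_j/\tau$ if $t_j\le\tau-h$, and $\Lambda_j\varphi_\tau=(1-s_j)/(1-\tau)$ if $t_j\ge\tau+h$. By (C.5), at most one $j$ remains. For that $j$, the interpolating line has slope between the two slopes of $\varphi_\tau$ and lies on or below both of its lines at $t_j$. Hence $\Lambda_j\varphi_\tau$ is at most the larger of the two values just given.

There is consequently an index $i\in\{0,\ldots,J\}$ with $t_i-h\le\tau\le t_{i+1}+h$ such that
$$
2\sum_jp_j\Lambda_j\varphi_\tau\le\frac2\tau\sum_{j\le i}p_js_j+\frac2{1-\tau}\sum_{j>i}p_j(1-s_j)=\frac{F_i^2}\tau+\frac{(1-F_i)^2}{1-\tau}.
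$$
If $\tau\in[t_i,t_{i+1}]$, this is at most $\rho(F)$. Otherwise, the nearest endpoint lies in $[1/\lambda,1-1/\lambda]$ and is within $h$ of $\tau$. Comparing with that endpoint gives the bound $\rho(F)/(1-1/\lambda)$. ∎

**Proof of Theorem 2.** Work on the intersection of the high-probability events above, and fix $t=t_j$.

By (A.3) and (A.6), $\Gamma^0(M)\lesssim n^{1-2\delta^2}$. The last part of Lemma 4 then shows that $\hat q(m_j)$ is regular. Every minimizer of $K_q(t)$ is also regular, because an irregular model has $K_q(t)\ge n^{1-\delta^2}/\lambda>K_M(t)$.

Condition (C.5) gives $T_q\le C\lambda K_q(t)$. For regular $q$, (A.6) and (A.7) therefore yield
$$
|t\,\Gamma^0(q)-K_q(t)|\le\lambda^{-5}K_q(t)+\lambda^{\kappa_1}.
$$
Since $K(t)\le\xi_n$, it follows that
$$
K_{\hat q(m_j)}(t_j)\le K(t_j)+\Delta,\qquad\Delta=3\lambda^{-5}\xi_n+3\lambda^{\kappa_1}.\tag{A.14}
$$
Lemma 6 and (A.8) now give
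$$
L_n(\hat\omega)\le(1+C/\lambda)\rho(F)\,\xi_n+C\lambda^{\kappa_1+2}.
$$

The bracketed expression in (5) is convex on each interval where $F$ is constant. It is increasing on the first such interval and decreasing on the last. Its supremum is therefore a one-sided limit at some $t_j$ with $1\le j\le J$. In particular, $\rho(F)\le\lambda$.

Combining the last display with (A.9) proves the oracle inequality with $\kappa=\kappa_1+3$. If $\xi_n/\lambda^\kappa\to\infty$, then (A.9) shows that $\lambda^\kappa$ is negligible relative to $\inf L_n$. This proves the second assertion. ∎

**Verification of Remark 2.** For squared loss, $D_i\equiv0$ and $r_i$ is exactly quadratic. The terms involving $\|a\|_\infty$ in (A.4) and Lemma 4 vanish, and with $A=\infty$ there is no feasibility requirement. Lemma 2 uses neither (C.4) nor the lower bound on $k_M$. Thus (A.5), (A.6) and (A.8) hold for all models, and every model can be treated as regular. For $N\le n$, a union bound over the resamples replaces the Markov argument in Lemma 4. The rest of the proof is unchanged. ∎

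**Proof of Theorem 3.** As just noted, $\rho(F)$ is a one-sided limit at some $t_j$. Take $\tau=t_j\pm\lambda^{-2}$ on that side. By (C.5), $\tau$ is at distance at least $\lambda^{-2}$ from every design point, and
$$
\frac{F(\tau)^2}\tau+\frac{\{1-F(\tau)\}^2}{1-\tau}=\{1+O(1/\lambda)\}\rho(F).
$$

Use squared loss, standard normal errors, $A=1$, and the orthogonal regressors
$$
x_{i1}=1,\qquad x_{il}=\sqrt2\cos\{\pi(l-1)(i-1/2)/n\},\quad l\ge2 .
$$
Take $k_1=1$ and $k_2=k=\lceil\sqrt n\,\rceil$. Let $\mu$ be a multiple of the second regressor with $\|\mu\|^2=(k-1)(1-\tau)/\tau$. Then $\|\mu\|_\infty\to0$, Conditions (C.1)–(C.4) hold with $\delta=1/4$, and both models are regular. Direct calculation gives
$$
K_1(t)-K_2(t)=\frac{(k-1)(t-\tau)}\tau
$$
and
$$
R_n(\omega)=1+(k-1)(1-\tau)\left\{\frac{\omega_1^2}\tau+\frac{(1-\omega_1)^2}{1-\tau}\right\}.
$$
Hence $\xi_n=1+(k-1)(1-\tau)$, which lies between $n^{1/3}$ and $k$.

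At every design point, $|K_1-K_2|\ge(k-1)\lambda^{-2}>\Delta$. By (A.14), with high probability the first model is selected exactly at the points $t_j<\tau$. Thus $\hat\omega_1=F(\tau)$ and $R_n(\hat\omega)/\xi_n=\{1+o(1)\}\rho(F)$. By (A.8), $L_n/R_n\to1$ in probability uniformly over $\mathbf H_n$, and the theorem follows. ∎

**Proof of Theorem 4.** Write $\rho(F)=\sec^2\gamma$ with $0<\gamma<\pi/2$. Write $t_j=\sin^2\theta_j$ with $0=\theta_0<\cdots<\theta_{J+1}=\pi/2$, and put $g(t)=\{t(1-t)\}^{1/2}$. The function $F$ equals $F_j$ on $(t_j,t_{j+1})$, so (5) gives
$$
F_j-t_j\le g(t_j)\tan\gamma,\qquad t_{j+1}-F_j\le g(t_{j+1})\tan\gamma,\qquad0\le j\le J.\tag{A.15}
$$
Add the two inequalities and use
$$
\begin{aligned}
t_{j+1}-t_j&=\sin(\theta_{j+1}+\theta_j)\sin(\theta_{j+1}-\theta_j),\\
g(t_{j+1})+g(t_j)&=\sin(\theta_{j+1}+\theta_j)\cos(\theta_{j+1}-\theta_j).
\end{aligned}
$$
This yields $\theta_{j+1}-\theta_j\le\gamma$. Summing over $j$ gives $\gamma\ge\alpha$.

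If $\gamma=\alpha$, then $\theta_j=j\alpha$ and all the inequalities in (A.15) are equalities. Consequently
$$
p_j=F_j-F_{j-1}=2g(t_j)\tan\alpha=\tan\alpha\,\sin(2j\alpha).
$$

Conversely, take $\theta_j=j\alpha$ and $F_j=t_j+g(t_j)\tan\alpha$. The two identities show that also $F_j=t_{j+1}-g(t_{j+1})\tan\alpha$. Hence $F_0=0$, $F_J=1$, and the jumps are the stated $p_j$. The bound $|F_j-t|\le g(t)\tan\alpha$ holds at both ends of $[t_j,t_{j+1}]$, and therefore throughout it by concavity of $g$. Thus $\rho(F)=\sec^2\alpha$. ∎
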